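# Sharp parameter conditions for a Tseng–Ishikawa scheme for asymptotically pseudocontractive operators and quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Chen and Yao proposed a scheme for finding a fixed point of a uniformly $\kappa_2$-Lipschitz, $\tau_n$-asymptotically pseudocontractive operator that also solves a Lipschitz quasimonotone variational inequality in a Hilbert space. Their theorem requires $\sum(\tau_n-1)<\infty$ and relaxation parameters $\sigma_n,\varsigma_n$ bounded away from zero. Under their remaining assumptions on the operators, we prove weak convergence to a common solution when
$$\sum\sigma_n=\sum\varsigma_n=\infty,\qquad \sum\sigma_n(\tau_n-1)<\infty,$$
provided that $\{\sigma_n\}$ is almost decreasing and the parameters lie in an explicit region containing theirs. Every sequence $\tau_n\to1$ admits such parameters. These series conditions are also necessary for convergence on the whole class when $\{\tau_n\}$ is nonincreasing, $\kappa_2>1$, and $\varsigma_n\le1$ is bounded away from zero. For $\sigma_n\to0$, the inner step may be any number in $(0,1/(1+\kappa_2))$. For $\kappa_2>1$, this upper bound cannot be increased.

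## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f,T:H\to H$ are operators. We look for a fixed point $\tilde u\in C$ of $T$ which satisfies the variational inequality
$$\langle f(\tilde u),u-\tilde u\rangle\ge0,\quad\forall u\in C.\tag{1}$$
The solution set of (1) is denoted by $Sol(C,f)$.

Tseng's method [13] was extended to pseudomonotone problems by Boţ, Csetnek and Vuong [2] and to quasimonotone problems by Liu and Yang [8]. Liu and Yang assume that only finitely many zeros of $f$ in $C$ fail to solve the dual inequality. Wang, Liu and Yang [14] replaced finiteness by a separation condition.

For fixed points, Ishikawa's iteration [7] was adapted to $\tau_n$-asymptotically pseudocontractive operators by Schu [11], and Zhou [15] obtained weak convergence without compactness. These results assume $\sum(\tau_n-1)<\infty$. Hybrid methods avoid this assumption by making additional projections; see [15] for bounded domains and [5] for asymptotically strict pseudocontractions coupled with monotone inequalities. Ofoedu [9] used a weighted summability condition for the Mann iteration, under a strong pseudocontractivity hypothesis that forces the fixed point to be unique.

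Shen, Chen and Yao [12] combined an Ishikawa step, with outer and inner parameters $\sigma_n,\varrho_n$, and a self-adaptive Tseng step with relaxation $\varsigma_n$ (Algorithm 3.1 below). For a uniformly $\kappa_2$-Lipschitz $T$, their weak convergence proof uses the following conditions.

- (C1) Some dual solution is fixed by $T$, and only finitely many zeros of $f$ in $C$ are not dual solutions.
- (C2) $f$ is demiclosed at zero.
- (C3) $\sigma_n$ and $\varrho_n-\sigma_n$ have positive lower bounds, and $1-2\tau_n\varrho_n-\kappa_2^2\varrho_n^2>0$.
- (C4) $0<\liminf\varsigma_n\le\limsup\varsigma_n<1$.
- (C5) $\sum(\tau_n-1)<\infty$.

We keep their algorithm and weaken (C1), (C3), (C4) and (C5). Theorem 3.1 lets the two relaxation parameters vanish at unrelated speeds and replaces (C5) by $\sum\sigma_n(\tau_n-1)<\infty$. With suitable parameters it therefore applies however slowly $\tau_n$ tends to $1$. Theorem 3.2 allows the inner step to vanish too, in finite dimensions.

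Two converse results follow, both for $\kappa_2>1$. Theorem 3.3 constructs an unbounded run whenever the weighted series diverges, for nonincreasing $\tau_n$, almost decreasing $\sigma_n$ and $\varsigma_n\le1$ bounded away from zero. Theorem 3.4 shows that our upper bound on the inner step is sharp.

The proof in [12] shows that both residuals tend to zero. Our hypotheses give only weighted estimates for them, so we study the passages of the iterates through weak neighbourhoods instead. This is in the spirit of the theory of unrestricted products [1, 4]. A fixed inner step with a vanishing outer step has also been used in stochastic extragradient methods [6].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. The operator $f$ is called

(i) *pseudomonotone* if $\langle f(x),y-x\rangle\ge0$ implies $\langle f(y),y-x\rangle\ge0$ for all $x,y\in H$;

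(ii) *quasimonotone* if $\langle f(x),y-x\rangle>0$ implies $\langle f(y),y-x\rangle\ge0$ for all $x,y\in H$.

The operator $T$ is *uniformly $\kappa_2$-Lipschitz* if every $T^n$, $n\ge1$, is $\kappa_2$-Lipschitz. We always take $\kappa_2\ge1$. It is *$\tau_n$-asymptotically pseudocontractive* if $1\le\tau_n\to1$ and
$$\langle T^nx-T^ny,x-y\rangle\le\tau_n\|x-y\|^2,\quad\forall x,y\in H,\ n\ge1.\tag{2}$$

Put $\epsilon_n=\tau_n-1$, $F=Fix(T)$ and
$$D=Sol^d(C,f)=\{u\in C:\langle f(x),x-u\rangle\ge0,\ \forall x\in C\},$$
$$Z=\{x\in C:f(x)=0\}\setminus D,\qquad S=D\cup Z,\qquad\Gamma=F\cap D.$$
The set $D$ is closed and convex, and $S\subset Sol(C,f)$ for continuous $f$. If $f$ is pseudomonotone, then $Z=\emptyset$.

A positive sequence $\{\sigma_n\}$ is *almost decreasing* if there is $c_0\ge1$ such that $\sigma_m\le c_0\sigma_n$ whenever $m\ge n$. Nonincreasing sequences have this property, and so do sequences lying between two positive constants.

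We use the relations
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\quad x\in H,\ y\in C,\tag{3}$$
$$2\langle x-p,q-p\rangle=\|x-p\|^2-\|x-q\|^2+\|q-p\|^2.\tag{4}$$
The next two lemmas are known. We include proofs of the forms needed here.

**Lemma 2.1** (cf. [15]). *Let $T$ be uniformly $\kappa_2$-Lipschitz and asymptotically pseudocontractive, with $F\ne\emptyset$. If $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$, then $x\in F$.*

*Proof.* For each $n$ we have $x_j-T^nx_j\to0$. Hence (2) gives
$$\langle y-T^ny,x-y\rangle\le\epsilon_n\sup_j\|y-x_j\|^2,\quad\forall y\in H.$$
Take $y=x-t(x-T^nx)$ with $t=1/(2+2\kappa_2)$. These points are bounded in $n$ because $F\neq\emptyset$, and the left side is at least $\frac t2\|x-T^nx\|^2$. Thus $T^nx\to x$, and $Tx=x$ by continuity. ∎

**Lemma 2.2** (cf. [8, 12]). *Let $f$ be quasimonotone, Lipschitz and demiclosed at zero, that is, $x_j\rightharpoonup x$ and $f(x_j)\to0$ imply $f(x)=0$. Let $\{\alpha_j\}$ lie between two positive constants, and put $w_j=P_C[v_j-\alpha_jf(v_j)]$. If $v_j\rightharpoonup x$ and $v_j-w_j\to0$, then $x\in S$.*

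*Proof.* We have $w_j\rightharpoonup x\in C$. If $\liminf\|f(w_j)\|=0$, then $f(x)=0$ and $x\in S$.

Otherwise fix $z\in C$. By (3), $\liminf\langle f(w_j),z-w_j\rangle\ge0$. Choose positive $\delta_j\to0$ with $\langle f(w_j),z-w_j\rangle+\delta_j>0$. For large $j$, put $z_j=z+\delta_jf(w_j)/\|f(w_j)\|^2$. Then $z_j\to z$ and $\langle f(w_j),z_j-w_j\rangle>0$, so $\langle f(z_j),z_j-w_j\rangle\ge0$. In the limit, $\langle f(z),z-x\rangle\ge0$. Hence $x\in D$. ∎

Under the hypotheses of these lemmas, $F$, $D$ and $S$ are weakly sequentially closed.

## 3. Main results

Let $f$ be quasimonotone and $\kappa_1$-Lipschitz, and let $T$ be uniformly $\kappa_2$-Lipschitz and $\tau_n$-asymptotically pseudocontractive. Let $\sigma_n\in(0,1)$, $\varrho_n\in[0,1]$, $\varsigma_n>0$ and $\zeta\in(0,1)$. The following is the algorithm of [12], indexed from $n=1$.

**Algorithm 3.1.** Choose $u_1\in H$ and $\alpha_1>0$. For $n=1,2,\dots$, perform three steps.

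*Step 1.* Put
$$\hat v_n=(1-\varrho_n)u_n+\varrho_nT^nu_n,\qquad v_n=(1-\sigma_n)u_n+\sigma_nT^n\hat v_n.$$

*Step 2.* Put $w_n=P_C[v_n-\alpha_nf(v_n)]$ and
$$u_{n+1}=(1-\varsigma_n)v_n+\varsigma_nw_n+\varsigma_n\alpha_n[f(v_n)-f(w_n)].$$

*Step 3.* If $f(v_n)=f(w_n)$, put $\alpha_{n+1}=\alpha_n$. Otherwise put
$$\alpha_{n+1}=\min\Big\{\alpha_n,\frac{\zeta\|v_n-w_n\|}{\|f(v_n)-f(w_n)\|}\Big\}.$$

Define
$$\Delta_n=2\varrho_n(1-\varrho_n)-\sigma_n(1+\kappa_2^2\varrho_n^2)-2\varrho_n\max\{\kappa_2(\varrho_n-\sigma_n),\ \tau_n(\sigma_n-\varrho_n)\}.$$
Our conditions are the following.

- (A1) $\Gamma\ne\emptyset$ and $Z$ is at most countable.
- (A2) $f$ is demiclosed at zero.
- (A3) $\liminf\Delta_n>0$, $\{\sigma_n\}$ is almost decreasing, and $\sum\sigma_n=\infty$.
- (A4) $\limsup\varsigma_n<2/(1+\zeta)$ and $\sum\varsigma_n=\infty$.
- (A5) $\sum\sigma_n(\tau_n-1)<\infty$.

**Remark 3.1.** (i) The sequence $\{\alpha_n\}$ is nonincreasing and bounded below by $\min\{\alpha_1,\zeta/\kappa_1\}$. The bound $2/(1+\zeta)$ in (A4) is known for monotone inclusions [3].

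(ii) If $\sigma_n\le\varrho_n$, then
$$\Delta_n=\varrho_n(1-2\varrho_n-\kappa_2^2\varrho_n^2)+(\varrho_n-\sigma_n)(1-\kappa_2\varrho_n)^2.\tag{5}$$
Under (C3) we have $\varrho_n<1/(1+\sqrt{1+\kappa_2^2})$, so $\liminf\Delta_n>0$. Thus (C1)–(C5) imply (A1)–(A5).

(iii) If $\sigma_n\to0$, then $\Delta_n=2\varrho_n(1-(1+\kappa_2)\varrho_n)+o(1)$. In this case $\liminf\Delta_n>0$ means
$$0<\liminf\varrho_n\le\limsup\varrho_n<\frac1{1+\kappa_2}.\tag{6}$$

(iv) The theorem in [12] places the limit in $\Gamma$. This needs a correction. Take $H=\mathbb R$, $C=[-1,1]$, $f(x)=|x|$ and $T=I$. Then $\Gamma=\{-1\}$ and $Z=\{0\}$, and the run starting at $0$ is constant. The alternative $f(x^*)=0$ in the next theorem is therefore unavoidable.

**Theorem 3.1.** *Under (A1)–(A5), the sequence $\{u_n\}$ of Algorithm 3.1 converges weakly to a point $x^*\in Fix(T)\cap Sol(C,f)$. Moreover, $x^*\in\Gamma$ or $f(x^*)=0$.*

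*Proof.* Put $r_n=\|u_n-T^nu_n\|$ and $s_n=\|v_n-w_n\|$.

*Step 1: the two descent inequalities.* Let $q\in F$, and write
$$a=u_n-T^nu_n,\qquad e=T^nu_n-T^n\hat v_n,\qquad b=\hat v_n-T^n\hat v_n=(1-\varrho_n)a+e.$$
Then $u_n-\hat v_n=\varrho_na$, $v_n=u_n-\sigma_n(a+e)$ and $a+e=\varrho_na+b$. Since $\|\hat v_n-q\|\le\kappa_2\|u_n-q\|$, inequality (2) yields
$$\begin{aligned}\langle a+e,u_n-q\rangle&=\varrho_n\langle a,u_n-q\rangle+\langle b,\hat v_n-q\rangle+\varrho_n\langle a,b\rangle\\&\ge\varrho_n\langle a,b\rangle-2\kappa_2^2\epsilon_n\|u_n-q\|^2.\end{aligned}$$
We also have $\|e\|\le\kappa_2\varrho_nr_n$ and $-\kappa_2\varrho_nr_n^2\le\langle a,e\rangle\le\tau_n\varrho_nr_n^2$. Therefore
$$2\varrho_n\langle a,b\rangle-\sigma_n\|a+e\|^2=[2\varrho_n(1-\varrho_n)-\sigma_n]r_n^2+2(\varrho_n-\sigma_n)\langle a,e\rangle-\sigma_n\|e\|^2\ge\Delta_nr_n^2.$$
Expanding $\|v_n-q\|^2$ gives
$$\|v_n-q\|^2\le(1+4\kappa_2^2\sigma_n\epsilon_n)\|u_n-q\|^2-\sigma_n\Delta_nr_n^2,\quad q\in F.\tag{7}$$

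Now let $q\in D$, and put $g_n=v_n-w_n-\alpha_n[f(v_n)-f(w_n)]$, so that $u_{n+1}=v_n-\varsigma_ng_n$. By (3) and the definition of $D$, we have $\langle g_n,w_n-q\rangle\ge0$. The step-size rule gives
$$\|g_n-(v_n-w_n)\|\le\zeta_ns_n,\qquad\zeta_n=\zeta\alpha_n/\alpha_{n+1}\to\zeta.$$
Write $\pi_n=\langle g_n,v_n-w_n\rangle$. When $\zeta_n<1$, it follows that $(1-\zeta_n)s_n^2\le\pi_n\le(1+\zeta_n)s_n^2$ and
$$\|g_n\|^2\le2\pi_n-(1-\zeta_n^2)s_n^2\le(1+\zeta_n)\pi_n.$$
Hence $\|u_{n+1}-q\|^2\le\|v_n-q\|^2-\varsigma_n[2-\varsigma_n(1+\zeta_n)]\pi_n$. By (A4), there is $c_1>0$ such that, for all large $n$,
$$\|u_{n+1}-q\|^2\le\|v_n-q\|^2-c_1\varsigma_ns_n^2,\quad q\in D.\tag{8}$$

*Step 2: weighted residual estimates.* By (7), (8), (A3) and (A5), $\lim\|u_n-p\|$ exists for every $p\in\Gamma$, and
$$\sum\sigma_nr_n^2<\infty,\qquad\sum\varsigma_ns_n^2<\infty.\tag{9}$$
In particular $\{u_n\}$, $\{v_n\}$, $\{r_n\}$ and $\{s_n\}$ are bounded. For large $n$ we have $\|v_n-u_n\|\le(1+\kappa_2)\sigma_nr_n$ and $\|u_{n+1}-v_n\|\le2\varsigma_ns_n$. Thus both increments are square summable, and for some $M$,
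$$\|v_n-u_n\|\le M\sigma_n,\qquad\|u_{n+1}-v_n\|\le M\varsigma_n.\tag{10}$$
Combining (10) with (8) and (7), we obtain for large $n$
$$\|u_{n+1}-q\|\le\|u_n-q\|+M\sigma_n,\quad q\in D,\tag{11}$$
$$\|u_{n+1}-q\|\le\|u_n-q\|+M\varsigma_n+M_q\sigma_n\epsilon_n,\quad q\in F,\tag{12}$$
where $M_q$ does not depend on $n$.

Inserting $u_{n+1}$, $T^{n+1}u_{n+1}$ and $T^{n+1}u_n$ between $u_n$ and $Tu_n$ gives
$$\|u_n-Tu_n\|\le(1+\kappa_2)\|u_{n+1}-u_n\|+r_{n+1}+\kappa_2r_n.$$
Let $\sigma_n^*=\min_{j\le n}\sigma_j$. By (9), $\sum\sigma_{n+1}^*\|u_n-Tu_n\|^2<\infty$. Since $\sigma_n\le c_0\sigma_n^*$ and $\sum(\sigma_n^*-\sigma_{n+1}^*)\le1$, we conclude that
$$\sum\sigma_n\|u_n-Tu_n\|^2<\infty.\tag{13}$$

*Step 3: the weak cluster set.* Let $X$ be the weak closure of $\{u_n\}$. Let $\{e_i\}_{i\ge1}$ be an orthonormal basis of the closed span of $\{u_n\}$, and put
$$d(x,y)=\sum_i2^{-i}|\langle x-y,e_i\rangle|\le\|x-y\|.$$
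Then $(X,d)$ is a compact metric space carrying the weak topology. The set $\Omega$ of weak cluster points of $\{u_n\}$ is nonempty and compact. It is connected by Ostrowski's standard argument, because $d(u_{n+1},u_n)\to0$.

For every closed $K\subset X$ we have
$$K\cap\Omega\cap F=\emptyset\ \Longrightarrow\ \sum_{n:\,u_n\in K}\sigma_n<\infty,\tag{14}$$
$$K\cap\Omega\cap S=\emptyset\ \Longrightarrow\ \sum_{n:\,u_n\in K}\varsigma_n<\infty.\tag{15}$$
Indeed, if the series in (14) diverges, then (13) provides a subsequence in $K$ along which $u_n-Tu_n\to0$. Its weak cluster points lie in $F$ by Lemma 2.1. Implication (15) follows in the same way from (9), Lemma 2.2 and $v_n-u_n\to0$.

Taking $K=X$ shows that $\Omega$ meets both $F$ and $S$. It is therefore enough to prove that $\Omega$ is a singleton. Suppose that it is not.

If $p,q\in\Omega\cap\Gamma$, then $\langle u_n-p,q-p\rangle$ converges by (4). Its limit equals both $0$ and $\|q-p\|^2$. This is Opial's argument [10], and it shows that $\Omega\cap\Gamma$ has at most one point.

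*Step 4: $\Omega\subset F\cup D$.* Suppose that $x\in\Omega\setminus(F\cup S)$. Choose a closed $d$-ball $K$ about $x$, of radius $\delta>0$, which misses $F\cup S$. By (10), (14) and (15),
$$\sum_{n:\,u_n\in K}\|u_{n+1}-u_n\|<\infty.$$
Choose $m$ such that $d(u_m,x)<\delta/2$ and the tail of this series from $m$ is less than $\delta/2$. By induction, $u_n\in K$ for all $n\ge m$. This contradicts (14) and $\sum\sigma_n=\infty$.

Thus the relatively open subset $\Omega\setminus(F\cup D)$ of $\Omega$ lies in $Z$, so it is at most countable. If it contained a point $x$, then $d(x,\cdot)$ would take every sufficiently small positive value on it, because $\Omega$ is connected and is not a singleton. Hence it is empty.

*Step 5: $\Omega\subset F$.* Suppose that $q\in\Omega\setminus F$, so that $q\in D$. The nonempty closed sets $\Omega\cap F$ and $\Omega\cap D$ cover the connected set $\Omega$, so they meet. Hence $\Omega\cap\Gamma=\{p\}$ for some $p\ne q$. Put
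$$\ell(x)=\frac{\langle x-p,q-p\rangle}{\|q-p\|^2},\qquad K_0=\{x\in\Omega\cap D:\ell(x)\ge1\}.$$
The compact set $K_0$ contains $q$. It misses $F$, since $\ell(p)=0$. Choose $\delta>0$ so that $K=\{x\in X:d(x,K_0)\le\delta\}$ also misses $F$.

Take $m_j\to\infty$ with $u_{m_j}\in K$ and $u_{m_j}\rightharpoonup q$. By (14), there is a first index $n_j>m_j$ with $u_{n_j}\notin K$. Summing (11) over $m_j\le n<n_j$ and using (14), we get
$$\|u_{n_j}-q\|\le\|u_{m_j}-q\|+o(1).$$
Since $\|u_n-p\|$ converges, (4) gives $\liminf\ell(u_{n_j})\ge1$.

Let $x$ be a weak cluster point of $\{u_{n_j}\}$. As $u_{n_j-1}\in K$, $u_{n_j}\notin K$ and the increments vanish, we have $d(x,K_0)=\delta$. Thus $x\in K$, so $x\notin F$, and Step 4 gives $x\in\Omega\cap D$. Since $\ell(x)\ge1$, it follows that $x\in K_0$, a contradiction.

*Step 6: conclusion.* By Step 5, the compact set $\Omega\cap S$ lies in $(\Omega\cap\Gamma)\cup Z$, so it is at most countable. Fix $p\in\Gamma$. For $q\in\Omega$, put $\ell_q(x)=\langle x-p,q-p\rangle$. We claim that $\ell_q(u_n)$ converges.

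Suppose it does not. The set $\ell_q(\Omega\cap S)$ is closed and at most countable, so we can choose
$$\liminf\ell_q(u_n)<a<b<\limsup\ell_q(u_n)$$
with $[a,b]\cap\ell_q(\Omega\cap S)=\emptyset$. Let $K=\{x\in X:a\le\ell_q(x)\le b\}$. There are indices $n_j>m_j\to\infty$ such that
$$\ell_q(u_{m_j})>b,\qquad\ell_q(u_{n_j})<a,\qquad u_n\in K\ \text{ for }m_j<n<n_j.$$
Since $q\in F$, relations (12), (15), (A5) and $u_{n+1}-u_n\to0$ give $\|u_{n_j}-q\|\le\|u_{m_j}-q\|+o(1)$. By (4), $\ell_q(u_{n_j})\ge\ell_q(u_{m_j})-o(1)$, which is impossible. The claim follows.

Hence each $\ell_q$ is constant on $\Omega$. For $q,q'\in\Omega$ this gives
$$\langle q-q',q-p\rangle=\langle q-q',q'-p\rangle=0,$$
so $q=q'$. This contradicts the assumption that $\Omega$ is not a singleton. ∎

In finite dimensions, Ishikawa's original conditions [7] can be used. They do not involve the Lipschitz constant.

**Theorem 3.2.** *Let $\dim H<\infty$, and assume (A1), (A4) and (A5). Suppose that $\sigma_n\le\varrho_n\to0$, that $\{\sigma_n\varrho_n\}$ is almost decreasing, and that $\sum\sigma_n\varrho_n=\infty$. Then $\{u_n\}$ converges to a point of $Fix(T)\cap Sol(C,f)$.*

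*Proof.* Condition (A2) holds by continuity. By (5), $\Delta_n\ge\varrho_n/2$ for large $n$. Since $\sigma_n^2\le\sigma_n\varrho_n$, Steps 1 and 2 above remain valid with the weights $\sigma_n\varrho_n$ replacing $\sigma_n$ in (9) and (13). Thus there is a cluster point $q\in F$, implication (15) holds, and $\Omega$ meets $S$. It remains to show that $u_n\to q$.

If $q\in D$, this follows from the convergence of $\|u_n-q\|$. Suppose that $q\notin D$ and $\limsup\|u_n-q\|>0$. Near $q$, the closed set $S$ is at most countable. Hence there are $0<a<b<\limsup\|u_n-q\|$ such that the annulus $\{x:a\le\|x-q\|\le b\}$ misses $S$. The sequence crosses this annulus outwards infinitely often. By (12), (15), (A5) and $u_{n+1}-u_n\to0$, the increase of $\|u_n-q\|$ during these crossings is $o(1)$, a contradiction. ∎

We turn to the necessity of (A5). In the construction, $T$ slightly amplifies functions located in each interval of a partition of the line, but only for a limited time. The operator $f$ carries a wave packet from one interval to the next with a summable loss.

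**Theorem 3.3.** *Fix $\kappa_1>0$, $\kappa_2>1$, $\alpha_1>0$ and $\zeta\in(0,1)$. Let $\tau_n\to1$ be nonincreasing, let $\{\sigma_n\}\subset(0,1)$ be almost decreasing, let $\varrho_n\in[0,1]$, and let $0<\underline\varsigma\le\varsigma_n\le1$. Suppose that*
$$\sum\sigma_n(\tau_n-1)=\infty.$$
*Then there are a separable Hilbert space $H$, a closed subspace $C$, a linear operator $T$ with $\|T^n\|\le\min\{\tau_n,\kappa_2\}$ for all $n$, and a pseudomonotone $\kappa_1$-Lipschitz operator $f$, such that (C1) and (C2) hold and some run of Algorithm 3.1 satisfies $\|u_n\|\to\infty$.*

*Proof. Step 1: auxiliary sequences.* Put $A_n=\sum_{j\le n}\sigma_j$ and $\eta_n=\min\{\epsilon_n,1/A_n\}$. This sequence is positive and nonincreasing, and it tends to zero. We have
$$\sigma_n\eta_n\le c_0/n,\qquad\sum\sigma_n\eta_n=\infty.\tag{16}$$
The first relation follows from $A_n\ge n\sigma_n/c_0$. For the second, note that $A_n\eta_n\le A_k\eta_n+\sum_{j>k}\sigma_j\eta_j$ for $n>k$. If the series converged, we would get $A_n\eta_n\to0$. Then $\eta_n=\epsilon_n$ for large $n$, contrary to the hypothesis.

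Choose $c>0$ with $4c\le\kappa_1$ and $4c\alpha_1\le\zeta$, and let $\nu=c\alpha_1\le1/4$. For $\theta_1\in(0,1/2]$ and $t_1=0$, define
$$\hat\theta_n=\theta_n-\nu\theta_n^4,\qquad\theta_{n+1}=\theta_n-\varsigma_n\nu\hat\theta_n^4,\qquad t_{n+1}=t_n+\varsigma_n\nu\hat\theta_n^2.$$
Then $\theta_n/2\le\hat\theta_n\le\theta_{n+1}\le\theta_n$. By the mean value theorem,
$$3\nu\underline\varsigma/16\le\theta_{n+1}^{-3}-\theta_n^{-3}\le3\nu.$$
Hence $\theta_n\asymp n^{-1/3}$ and $t_{n+1}-t_n\asymp n^{-2/3}$, and the upper bound for $\theta_n$ is uniform in $\theta_1$. Since also $\theta_n\le\theta_1$, we can fix $\theta_1$ so small that
$$\sum_n\theta_n^4n^{1/12}\le\frac18,\qquad\sup_n\theta_nn^{1/12}\le\frac{\underline\varsigma}8.\tag{17}$$

*Step 2: the operator $T$.* Partition $\mathbb R$ into $I_0=(-\infty,t_2)$ and $I_k=[t_{2^k},t_{2^{k+1}})$, $k\ge1$. Fix an integer $m\ge96/\underline\varsigma$. Let $\delta>0$ satisfy
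$$72\delta c_0\le1,\qquad3\delta\eta_1\le\min\{1,\kappa_2-1\}.$$
It will be reduced further in Step 4. Define functions $b,\lambda$ on $\mathbb R$ by their values on $I_k$:
$$b_k=\delta\eta_{m2^k},\qquad\lambda_k=\exp\Big(-\frac{3b_k}{m2^k}\Big).$$

Let $H=L^2(\mathbb R)\oplus L^2(\mathbb R)\oplus\mathbb R$, with points $(y,h,\theta)$, and let $C=\{h=0\}$. Define, by pointwise multiplication,
$$P(y,h)=\big((1+b)y+\sqrt b\,h\big)\,(1,-\sqrt b),\qquad T(y,h,\theta)=(\lambda P(y,h),\theta).$$
Then $P^2=P$. On $I_k$, the squared norm of the $2\times2$ matrix $P$ is $(1+3b_k+b_k^2)(1+b_k)\le(1+3b_k)^2$. If $n\ge m2^k$, then $\lambda_k^n(1+3b_k)\le1$. If $n<m2^k$, then $b_k\le\delta\eta_n$. Consequently
$$\|T^n\|\le1+3\delta\eta_n\le\min\{\tau_n,\kappa_2\}.\tag{18}$$

*Step 3: a provisional run.* Let $J$ be the Fourier multiplier on real $L^2(\mathbb R)$ with symbol $i\xi\mathbf 1_{[-1,1]}(\xi)$. It is skew-adjoint and has norm $1$. Fix a real Schwartz function $\gamma$ with $\|\gamma\|=1$ and Fourier transform supported in $[-1,1]$. Put $\gamma_n=\gamma(\cdot-t_n)=e^{-t_nJ}\gamma$. Define
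$$g(\theta)=\min\{\theta_+,1\}^2,\qquad G(y,h,\theta)=(Jy,0,g(\theta)).$$

Run Steps 1 and 2 of Algorithm 3.1 from $u_1=(\gamma,0,\theta_1)$, with the constant step size $\alpha_1$ and the operator $f_0=c\,g(\theta)G$. In Step 5 we replace $f_0$ by an admissible operator producing the same run.

Put
$$\mu_n=(1-\varrho_n)\lambda^n+\varrho_n\lambda^{2n},\qquad E_n=I-\nu\hat\theta_n^2J(I-\nu\theta_n^2J),\qquad M_n=(1-\varsigma_n)I+\varsigma_nE_n.$$
Substitution shows that $u_n=(y_n,\sqrt b\,(z_n-y_n),\theta_n)$, where $y_1=z_1=\gamma$ and
$$\begin{aligned}\tilde y_n&=y_n+\sigma_n[\mu_nbz_n-(1-\mu_n)y_n],\\y_{n+1}&=M_n\tilde y_n,\\z_{n+1}&=\varsigma_nE_n\tilde y_n+(1-\varsigma_n)(1-\sigma_n)z_n.\end{aligned}\tag{19}$$
Here $v_n$ has first component $\tilde y_n$ and last component $\theta_n$, and $w_n=((I-\nu\theta_n^2J)\tilde y_n,0,\hat\theta_n)$.

For $0\le a'\le a\le1$ and $|\xi|\le1$, we have $(1-aa'\xi^2)^2+a'^2\xi^2\le1$. Hence $\|E_n\|\le1$, and the Tseng step does not increase the norm of $(y,h)$. By (16) and (18), the Ishikawa step multiplies this norm by at most
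$$1+3\delta\sigma_n\eta_n\le1+\frac1{24n}\le\Big(1+\frac1n\Big)^{1/12}.$$
Together with (19), this gives
$$\|y_n\|\le n^{1/12},\qquad\|z_n\|\le n^{1/12},\qquad\|\tilde y_n\|\le(n+1)^{1/12}\le2n^{1/12}.\tag{20}$$

*Step 4: the run is unbounded.* Let $k=k(n)$ be determined by $2^k\le n<2^{k+1}$, and let $\bar\mu_n$ be the value of $\mu_n$ on $I_k$. On $I_j$ we have $0\le1-\mu_n\le6nb_j/(m2^j)$. In particular,
$$1-\bar\mu_n\le\underline\varsigma b_k/8,\qquad\bar\mu_n\ge1/2.\tag{21}$$
Put
$$\omega_n=\sigma_nn^{1/12}\big(\|(\mu_nb-\bar\mu_nb_k)\gamma_n\|+\|(\mu_n-\bar\mu_n)\gamma_n\|\big).$$
We first show that $\sum\omega_n$ can be made small.

Let $k\ge1$. The two multipliers in $\omega_n$ vanish on $I_k$. Their absolute values are at most $b_{k-1}$ on $I_{k-1}\cup I_{k+1}$ and at most $1$ elsewhere. Since $m2^{k-1}\ge n$, we have $\sigma_nb_{k-1}\le1/n$.

Let $j_n=\min\{n-2^k,2^{k+1}-n\}$. Up to positive constant factors, the distance from $t_n$ to $\mathbb R\setminus I_k$ is at least $n^{-2/3}j_n$, and its distance to $\mathbb R\setminus(I_{k-1}\cup I_k\cup I_{k+1})$ is at least $n^{1/3}$. The rapid decay of $\gamma$ now gives
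$$\omega_n\le B\,n^{1/12}\big[n^{-1}(1+n^{-2/3}j_n)^{-2}+n^{-2}\big],$$
with $B$ independent of $\delta$. The sum of the right side over $2^k\le n<2^{k+1}$ is $O(2^{-k/4})$. For each fixed $n$, $\omega_n\to0$ as $\delta\to0$. By dominated convergence, we can fix $\delta$ so that $\sum\omega_n\le1/4$.

Let $Y_n=\langle y_n,\gamma_n\rangle$ and $V_n=\langle z_n,\gamma_n\rangle$. Taylor's formula for $\gamma_n=e^{(t_{n+1}-t_n)J}\gamma_{n+1}$ gives
$$\|M_n^*\gamma_{n+1}-\gamma_n\|\le\theta_n^4,\qquad\|\gamma_{n+1}-\gamma_n\|\le\theta_n^2.$$
By (19) and (20),
$$Y_{n+1}\ge Y_n+\sigma_n[\bar\mu_nb_kV_n-(1-\bar\mu_n)Y_n]-\omega_n',\tag{22}$$
where $\omega_n'=\omega_n+2\theta_n^4n^{1/12}$. By (17), $\sum\omega_n'\le1/2$.

We also have
$$z_{n+1}=\varsigma_ny_{n+1}+(1-\varsigma_n)(y_{n+1}-\tilde y_n)+(1-\varsigma_n)(1-\sigma_n)z_n$$
and $\|y_{n+1}-\tilde y_n\|\le\theta_n^2n^{1/12}$. Thus, whenever $V_n\ge0$,
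$$V_{n+1}\ge\varsigma_nY_{n+1}-2\theta_n^2n^{1/12}\ge\varsigma_nY_{n+1}-\underline\varsigma/4.\tag{23}$$

We claim that $Y_n\ge1/2$ and $V_n\ge\underline\varsigma Y_n/2$ for all $n$. This holds for $n=1$, since $Y_1=V_1=1$. If it holds up to $n$, then (21) and (22) give
$$Y_{n+1}\ge\frac12+\frac{\underline\varsigma}{16}\sum_{j\le n}\sigma_jb_{k(j)},\tag{24}$$
and (23) completes the induction.

Finally, $b_{k(j)}\ge\delta\eta_{mj}$ and
$$\sum_{mj\le i<m(j+1)}\sigma_i\eta_i\le mc_0\,\sigma_j\eta_{mj}.$$
By (16), the series in (24) diverges. Hence $\|y_n\|\ge Y_n\to\infty$.

*Step 5: the operator $f$.* Let $\mathcal P$ be the set of all points $v_n,w_n$. Their first components have norms between $\|y_{n+1}\|$ and $4n^{1/12}$. By (17),
$$g(\theta)\le(1+\|y\|)^{-2}\quad\text{for all }(y,h,\theta)\in\mathcal P.$$
For each $r\ge0$, only finitely many points of $\mathcal P$ have $\|y\|\le r$. Therefore
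$$\psi(r)=\min\big(\{1\}\cup\{g(\theta):(y,h,\theta)\in\mathcal P,\ \|y\|\le r\}\big)$$
is positive and nonincreasing. Put $\chi(r)=\int_r^\infty\psi(s)e^{-s}\,ds$, so that $0<\chi\le\psi$. Define
$$\phi(y,\theta)=\min\big\{\max\{g(\theta),\chi(\|y\|)\},\ (1+\|y\|)^{-2}\big\},\qquad f=c\,\phi\,G.$$
Then $f=f_0$ on $\mathcal P$.

The pointwise Lipschitz constant of $\phi$ is at most $2/(1+\|y\|)$. This is clear for the two functions of $\|y\|$. Where $\phi=g(\theta)$, the pointwise Lipschitz constant of $g$ is at most $2\sqrt{g(\theta)}\le2/(1+\|y\|)$. Moreover, $G$ is $2$-Lipschitz, $\|G(y,h,\theta)\|\le1+\|y\|$ and $\phi\le1$. Hence $f$ is $4c$-Lipschitz. Since $4c\alpha_1\le\zeta$, Step 3 of the algorithm keeps $\alpha_n=\alpha_1$. The run with $f$ is therefore the run constructed above.

The operator $G$ is monotone and $\phi>0$, so $f$ is pseudomonotone and $Z=\emptyset$. As $f(0)=T(0)=0$, we have $0\in\Gamma$. Finally, $\phi$ has a positive lower bound on each bounded set and $G$ is weakly sequentially continuous, so $f$ is demiclosed at zero. ∎

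The next result concerns the inner step.

**Theorem 3.4.** *Let $\kappa_2>1$ and $\varsigma_n\equiv1$. Suppose that, for some $\bar\varrho>1/(1+\kappa_2)$,*
$$\sum\sigma_n\varrho_n(\bar\varrho-\varrho_n)_+<\infty.$$
*Then there are a line $C\subset\mathbb R^2$ and a uniformly $\kappa_2$-Lipschitz operator $T$ satisfying (2) with $\tau_n\equiv1$, such that $\Gamma=\{0\}$ for $f=0$, but some run of Algorithm 3.1 converges to a point outside $Fix(T)$.*

*Proof.* After decreasing $\bar\varrho$, we may assume that $\bar\varrho<1$. Choose $r\in(0,1)$ so small that
$$r^2\le\frac1{\bar\varrho}-1,\qquad r+\max\Big\{1,\frac{1+r^2}{\bar\varrho}-1\Big\}\le\kappa_2.$$
Let $w=(1,r)$, $Qx=(-x_2,x_1)$, $\beta(t)=(r-t/\bar\varrho)_+$ and $W=\{x:x_1>0,\ 0\le x_2\le rx_1\}$. Define
$$Tx=\begin{cases}x+\beta(x_2/x_1)\,Qx,&x\in W,\\[2pt]\max\Big\{0,\ x_1-rx_2,\ \dfrac{x_1+rx_2}{1+r^2}\Big\}\,w,&x\notin W.\end{cases}$$
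The two formulas agree on the boundary rays of $W$, and $T$ is continuous.

The operator $T$ is the identity on the sector $F_0=\{x:\bar\varrho rx_1\le x_2\le rx_1\}$, which contains the ray through $w$. For $0\le t\le\bar\varrho r$, the point $T(1,t)=(1-t\beta(t),t+\beta(t))$ lies in $F_0$, because
$$\bar\varrho r\le t+\beta(t)=r-t(1/\bar\varrho-1)\le r(1-t\beta(t)).$$
By positive homogeneity, $T$ maps the plane into $F_0$. Thus $T^2=T$ and $Fix(T)=F_0$.

The plane splits into finitely many sectors on whose interiors $T$ is smooth. Outside $W$, the derivative is $w\xi^{\mathsf T}$ with $\xi\in\{0,(1,-r),w/\|w\|^2\}$. Its norm is at most $1+r^2$. Its quadratic form at $v$ is respectively $0$, $v_1^2-r^2v_2^2$ or $\langle w,v\rangle^2/\|w\|^2$. On $F_0$ the derivative is $I$. On the rest of $W$ it is
$$I+\beta(t)Q-\bar\varrho^{-1}aa^{\mathsf T},\qquad a=(-t,1),\quad t=x_2/x_1.$$
In every case the norm is at most $\kappa_2$ and the quadratic form is at most $\|v\|^2$. Integration along segments shows that $T=T^n$ is $\kappa_2$-Lipschitz and satisfies (2) with $\tau_n=1$.

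Take $C=\mathbb R\times\{0\}$, $f=0$ and $u_1=(1,0)$. Then $\Gamma=C\cap F_0=\{0\}$. If $u_n=(\xi_n,0)$ with $\xi_n>0$, then $\hat v_n=\xi_n(1,\varrho_nr)$ and $u_{n+1}=P_Cv_n$. Hence
$$\xi_{n+1}=\Big(1-\frac{r^2}{\bar\varrho}\,\sigma_n\varrho_n(\bar\varrho-\varrho_n)_+\Big)\xi_n.$$
All factors are positive, and the infinite product has a positive limit. So $\{u_n\}$ converges to a nonzero point of $C$, which is not fixed by $T$. ∎

**Remark 3.2.** For $\kappa_2>1$, Theorem 3.4 shows that the constant $1/(1+\kappa_2)$ in (6) cannot be increased, that the choice $\varrho_n\equiv0$ cannot be admitted, and that $\sum\sigma_n\varrho_n=\infty$ cannot be dropped from Theorem 3.2.

Some regularity of $\{\sigma_n\}$ is also needed in Theorem 3.1. For $C=H=\mathbb R$, $f=0$ and $T=-I$, the even steps leave the iterate unchanged. If $\sum\sigma_{2j+1}$ is small, the limit can therefore be nonzero.

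The theorems above have the following consequences.

**Corollary 3.1.** *Fix $\kappa_1>0$, $\kappa_2>1$ and a nonincreasing sequence $\tau_n\to1$. Let $\{\sigma_n\}$ be almost decreasing, $\liminf\Delta_n>0$ and $0<\underline\varsigma\le\varsigma_n\le1$. The following are equivalent.*

(a) *For all $H,C,f,T$ with these constants which satisfy (A1) and (A2), every run of Algorithm 3.1 converges weakly to a point of $Fix(T)\cap Sol(C,f)$.*

(b) *$\sum\sigma_n=\infty$ and $\sum\sigma_n(\tau_n-1)<\infty$.*

*In particular, for these constants and parameters as in (C3) and (C4), statement (a) is equivalent to (C5).*

*Proof.* Theorem 3.1 shows that (b) implies (a). Assume (a). Theorem 3.3 gives $\sum\sigma_n(\tau_n-1)<\infty$. For $C=H=\mathbb R$ and $f=T=0$, we have $u_{n+1}=(1-\sigma_n)u_n$, so convergence to $0$ forces $\sum\sigma_n=\infty$. ∎

**Corollary 3.2.** *Assume (A1) and (A2), with no restriction on the rate at which $\tau_n\to1$. Let $\varrho_n\equiv\varrho\in(0,1/(1+\kappa_2))$ and $\varsigma_n\equiv\varsigma\in(0,1]$. There is a nonincreasing sequence $\{\sigma_n\}$, depending only on $\{\tau_n\}$, for which the conclusion of Theorem 3.1 holds. If $\tau_n-1=O((\ln n)^{-s})$ for some $s>0$, one may take $\sigma_n=1/((n+2)\ln(n+2))$.*

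*Proof.* Choose integers $1=N_0<N_1<\cdots$ whose gaps are at least $2$ and strictly increasing, such that $\epsilon_n\le2^{-k}$ for $n\ge N_k$ and $k\ge1$. Put $\sigma_n=1/(N_{k+1}-N_k)$ for $N_k\le n<N_{k+1}$. Each block contributes $1$ to $\sum\sigma_n$, and block $k\ge1$ contributes at most $2^{-k}$ to $\sum\sigma_n\epsilon_n$. By (6), Theorem 3.1 applies. The explicit choice satisfies (A3) and (A5) by (6) and the integral test. ∎

Taking $C=H$ and $f=0$ in Theorem 3.1 gives a result for the fixed point problem alone.

**Corollary 3.3.** *Let $T$ be uniformly $\kappa_2$-Lipschitz and $\tau_n$-asymptotically pseudocontractive, with $Fix(T)\neq\emptyset$. Under (A3) and (A5), the iteration*
$$u_{n+1}=(1-\sigma_n)u_n+\sigma_nT^n[(1-\varrho_n)u_n+\varrho_nT^nu_n]$$
*converges weakly to a fixed point of $T$.*

## 4. Conclusions

Under (A1) and (A2), the algorithm of [12] handles every uniformly Lipschitz asymptotically pseudocontractive operator once its outer steps are chosen suitably. In the setting of Corollary 3.1, it converges on the whole class exactly when $\sum\sigma_n=\infty$ and $\sum\sigma_n(\tau_n-1)<\infty$. For vanishing outer steps and $\kappa_2>1$, the threshold for the inner step is $1/(1+\kappa_2)$.

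We have not settled the endpoint $\varrho_n\equiv1/(1+\kappa_2)$, the validity of Theorem 3.2 in infinite dimensions, or the necessity of (A5) when $\varsigma_n\to0$ or $\{\tau_n\}$ is not monotone.

## References

[1] I. Amemiya and T. Ando, Convergence of random products of contractions in Hilbert space, *Acta Sci. Math. (Szeged)* 26 (1965), 239–244.

[2] R. I. Boţ, E. R. Csetnek and P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, *European J. Oper. Res.* 287 (2020), 49–60.

[3] R. I. Boţ, M. Sedlmayer and P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, *J. Mach. Learn. Res.* 24 (2023).

[4] J. M. Dye and S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, *Nonlinear Anal.* 18 (1992), 199–207.

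[5] C.-S. Ge, Strong convergence of iterative algorithms with variable coefficients for asymptotically strict pseudocontractive mappings in the intermediate sense and monotone mappings, *Fixed Point Theory Appl.* 2012, Article 68.

[6] Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos, Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling, *Adv. Neural Inf. Process. Syst.* 33 (2020).

[7] S. Ishikawa, Fixed points by a new iteration method, *Proc. Amer. Math. Soc.* 44 (1974), 147–150.

[8] H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.* 77 (2020), 491–508.

[9] E. U. Ofoedu, Strong convergence theorem for uniformly L-Lipschitzian asymptotically pseudocontractive mapping in real Banach space, *J. Math. Anal. Appl.* 321 (2006), 722–728.

[10] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

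[11] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, *J. Math. Anal. Appl.* 158 (1991), 407–413.

[12] H. Shen, Y. Chen and Z. Yao, *An iterative scheme for solving fixed point problem of asymptotically pseudocontractive operators and variational inequalities*.

[13] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000), 431–446.

[14] M. Wang, H. Liu and J. Yang, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389 (2025).

[15] H. Zhou, Demiclosedness principle with applications for asymptotically pseudo-contractions in Hilbert spaces, *Nonlinear Anal.* 70 (2009), 3140–3145.
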